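\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}{Definition}
\newcommand{\qed}{\hfill{$\rule{6pt}{6pt}$}}
\newenvironment{proof}{\noindent{\bf Proof}:}{\qed\medskip}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\av}{{\mathbb{E}}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\all}{\mathrm{all}}

\begin{document}
\title{The exact advantage of quantum game players without discord in repeated play}
\author{Claude}
\date{Autonomous unpublished manuscript}
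\maketitle

\begin{abstract}
A referee who recommends a correlated equilibrium by distributing a quantum state may give an advantage to a player with a quantum computer. Wei and Zhang showed by example that this can happen without discord. We determine how large this advantage can be, for every finite two-player game and every correlated equilibrium, in the limit of many rounds. The classical opponent follows the advice, and the advice must reproduce the equilibrium outside a vanishing fraction of the rounds. If $A$ and $B$ are the recommended strategies, the best pairs of gains that zero-discord states offer are exactly those obtained by learning a variable $W$ that makes $A$ and $B$ independent and satisfies $I(W;AB)\le\min\{H(A),H(B)\}$.

This ties the role of discord to Wyner's common information $C(A;B)$. If $C(A;B)=I(A;B)$, as in every Nash equilibrium, separable states offer nothing beyond zero-discord states. For bets on an independent part of the opponent's strategy, discord is worth exactly $C(A;B)-I(A;B)$ bits per round. We characterize the equilibria in which discord is necessary for any advantage, and give a zero-sum game in which a separable state yields a sure win and zero-discord states yield nothing. For symmetric equilibria, zero-discord states always achieve half of the gain of arbitrary states in the limit, and the factor one half is optimal.
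\end{abstract}

\section{Introduction}

When a shared quantum state helps in some task, one would like to know which property of the state is responsible. The usual candidates are entanglement and the weaker notion of \emph{discord} \cite{OZ01,DSC08}. Games are a good place to test these explanations, since the advantage is a number, namely the increase of a player's payoff.

Contests between a quantum and a classical player go back to Meyer \cite{Mey99}. We use the strategic-form model of Zhang \cite{Zha12}. A referee distributes a bipartite state, and the computational basis of each part is labeled by the strategies of its owner. Measuring both parts in this basis gives a correlated equilibrium, so a player who measures first has no reason to deviate. A player with a quantum computer can measure differently and may profit. In Penny Matching with payoffs $\pm1$, a symmetric entangled state lets her gain $1$, and a symmetric separable state with discord lets her gain $1/2$ \cite{ZWC+12,WZ15}.

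Wei and Zhang \cite{WZ15} asked whether discord is necessary for such a gain. They proved that symmetric zero-discord states give no gain in Penny Matching, and found one that gives a positive gain in its three-sided version. They left open how large the gain can be without entanglement and without discord. The next two examples show that the answer depends both on the number of rounds and on the equilibrium.

\paragraph{A game in which repetition replaces discord}
Play Penny Matching twice. The referee draws bits $x,y$ and gives the players $\ket{x}\otimes \mathrm{H}\ket{y}$ and $\ket{y}\otimes \mathrm{H}\ket{x}$, where $\mathrm{H}$ is the Hadamard gate. The shared state is symmetric and has no discord, and its four measured bits are uniform and independent. Yet a quantum player can read her opponent's first move, so she gains $1/2$ per round. We will see that the optimal gain in the long run is about $0.78$, and that discord does not improve it.

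\paragraph{A game in which it does not}
Fix $m\ge2$. Player 2 chooses a pair $\{x,x'\}$ of distinct points of $\mathbb F_2^m$. Player 1 either names a point, and then gets $0$, or bets on a nonzero vector $y$, and then gets
\begin{equation}\label{eq:pair}
1-2^{1-m}\ \text{ if } y\cdot(x+x')=1,\qquad -1\ \text{ otherwise.}
\end{equation}
The game is zero-sum. The referee recommends a uniform pair to Player 2 and a uniform point of that pair to Player 1. Given this point, each bet succeeds with probability $2^{m-1}/(2^m-1)$ and has mean payoff $0$. So this is a correlated equilibrium with payoff $0$. If Player 1 receives $(\ket{x}-\ket{x'})/\sqrt2$ in place of a point, the measured distribution is the same and the shared state is still separable. But a measurement in the Hadamard basis now gives a winning $y$ with certainty. This is the interference used in Simon's algorithm \cite{Sim97}. We will see that zero-discord states give no gain at all in this equilibrium, however many rounds are played.

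\medskip
We therefore study the following question.
\begin{quote}
\emph{Given any two-player game and any correlated equilibrium, how much can a quantum player gain without discord, and when does discord make a difference?}
\end{quote}
We consider repeated play, in which one state carries the advice for $N\to\infty$ rounds. Its measured outcomes must agree with independent samples $(A,B)$ of the equilibrium outside a vanishing fraction of the rounds, and the classical player follows the advice. In this setting we prove the following.
\begin{enumerate}
\item The optimal gains without discord are those of players who learn a variable $W$ such that $A$ and $B$ are independent given $W$ and
\[
I(W;AB)\le\min\{H(A),H(B)\}
\]
(Theorem \ref{thm:main}). For Nash equilibria they can be approached with no error in the measured distribution (Theorem \ref{thm:nash}).
\item Let $C(A;B)$ be Wyner's common information \cite{Wyn75}. If $C(A;B)=I(A;B)$, the same formula gives the optimal gains of all separable states (Theorem \ref{thm:equal}). If Player 1's payoff depends only on her own move and on an independent part of her opponent's, discord is worth exactly $C(A;B)-I(A;B)$ bits per round to her (Theorem \ref{thm:gap}).
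\item Suppose that some state gives Player 1 an advantage. Discord is necessary for this if and only if $C(A;B)=H(A)$ and no optimal variable in Wyner's problem is useful to her (Theorem \ref{thm:nec}).
\item For symmetric equilibria discord is never necessary. Symmetric zero-discord states give each player at least half of what any state could give her. The factor one half is optimal, even in comparison with separable states (Theorem \ref{thm:half}).
\end{enumerate}
All our upper bounds hold for a single round as well. The matching constructions are asymptotic, and we do not determine the one-round optimum of a general game.

Beyond \cite{WZ15}, the closest quantum works we know are the following. Yadin et al.\ \cite{YMG+16} studied discord relative to a fixed basis, which measures the correlation lost by a classical observer. Wang, Scarpa and Winter \cite{WSW26} showed that separable advice creates new equilibria in Bayesian games, where all players are quantum. Neither paper optimizes the gain over a classical opponent.

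We use several ideas from classical information theory. Soft covering is due to Wyner \cite{Wyn75}. Cuff \cite{Cuf13} developed it further and showed that common information is the cost of coordinating a team in a repeated game; our upper bound reduces many rounds to one by the standard method of that literature. Optimization over splittings under an information constraint appears in Le Treust and Tomala \cite{LT19}, where the constraint comes from a given channel. Here it comes from the orthogonality of the advice states. The main step is to show that, in the limit, orthogonality imposes this one entropy constraint and no other.

\section{Preliminaries}

The players have finite strategy sets $S_1,S_2$ and utility functions $u_1,u_2:S_1\times S_2\to\mathbb R$. For distributions $p$ on $S_1$ and $q$ on $S_2$, the best-reply payoffs are
\[
\beta_1(q)=\max_a\sum_b q(b)u_1(a,b),\qquad \beta_2(p)=\max_b\sum_a p(a)u_2(a,b).
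\]
Logarithms have base 2. We write $H$ for Shannon entropy, $S$ for von Neumann entropy and $h_2$ for the binary entropy function.

\begin{Def}
A distribution $Q$ on $S_1\times S_2$ is a \emph{correlated equilibrium} if, for $(A,B)\sim Q$, the strategy $A$ is a best reply to the conditional distribution of $B$ given $A$, and vice versa. It is a \emph{Nash equilibrium} if moreover $A$ and $B$ are independent. It is \emph{symmetric} if $S_1=S_2$ and $Q(a,b)=Q(b,a)$.
\end{Def}
Throughout, $Q$ is a correlated equilibrium with marginals $Q_A,Q_B$, and
\[
(A,B)\sim Q,\qquad v_i=\av\, u_i(A,B),\qquad H_*=\min\{H(A),H(B)\}.
\]

For $N$ rounds the referee distributes a state $\rho$ with parts $\sA=(\mathbb C^{S_1})^{\otimes N}$ and $\sB=(\mathbb C^{S_2})^{\otimes N}$. Measuring in the computational basis gives strings $\bA=A_1\dots A_N$ and $\bB=B_1\dots B_N$. A classical player measures her part in this way and plays the $t$-th symbol in round $t$. A quantum player may apply any operations to her part and sees the earlier moves of her opponent. Thus her move in round $t$ is the outcome of a measurement of her part that is determined by the opponent's first $t-1$ moves. The \emph{gain} $g_i(\rho)$ is the best expected average payoff of Player $i$, minus $v_i$, when she is quantum and her opponent is classical.

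A state has \emph{zero discord} if it equals $\sum_{i,j}P(i,j)\proj{\psi_i}\otimes\proj{\phi_j}$ for orthonormal families $\{\psi_i\}$ and $\{\phi_j\}$. It is \emph{symmetric} if exchanging its parts leaves it unchanged.

\begin{Def}
A sequence $(\rho_N)$ \emph{implements} $Q$ if $(\bA,\bB)$ can be coupled with $N$ independent samples of $Q$ so that the expected fraction $\epsilon_N$ of rounds in which they differ tends to $0$. It is \emph{exact} if $\epsilon_N=0$. It \emph{attains} $(g_1,g_2)$ if $\liminf_N g_i(\rho_N)\ge g_i$ for $i=1,2$.

The sets of pairs attained by zero-discord, separable and arbitrary implementations are $\cR_0\subseteq\cR_\sep\subseteq\cR_\all$. The suprema of $g_1$ over these sets are $\gamma_0\le\gamma_\sep\le\gamma_\all$.
\end{Def}
A diagonal argument shows that these sets are closed, also under the extra requirements of exactness or symmetry. A one-round state with measured distribution $Q$ yields an exact implementation by tensor powers, so upper bounds on these sets apply to it.

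The first lemma controls the errors of an implementation. Its last part shows that a gain cannot be an artifact of these errors. From now on $T$ is an independent uniform element of $\{1,\dots,N\}$.

\begin{Lem}\label{lem:impl}
Let $(\rho_N)$ implement $Q$. Then the distribution of $(A_T,B_T)$ tends to $Q$. For every function $f$, the string $(f(A_t,B_t))_{t\le N}$ has entropy $NH(f(A,B))+o(N)$. A player who measures in the computational basis and then deviates gains at most $o(1)$.
\end{Lem}
\begin{proof}
The first claim is immediate. Let $(\tilde\bA,\tilde\bB)$ be the coupled samples. Let $E_t$ be a blank if the two pairs of round $t$ agree, and let it list both pairs otherwise. The string $E$ has entropy at most $N(h_2(\epsilon_N)+2\epsilon_N\log|S_1\times S_2|)=o(N)$. Given $E$, the strings $(f(A_t,B_t))_t$ and $(f(\tilde A_t,\tilde B_t))_t$ determine each other, which proves the second claim.

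A classical deviation of Player 1 in round $t$ is a randomized function of $J_t=(\tilde\bA,\tilde B_{<t},E)$. We have $\sum_t I(\tilde B_t;J_t|\tilde A_t)=I(\tilde\bB;E|\tilde\bA)=o(N)$. By Pinsker's inequality, the distribution of $\tilde B_t$ given $J_t$ is on average within $o(1)$ of $Q(\cdot|\tilde A_t)$, to which $\tilde A_t$ is a best reply. Player 2 is treated in the same way.
\end{proof}

\begin{Def}
A \emph{splitting} of $Q$ is a finite-valued variable $W$ given which $A$ and $B$ are independent. Equivalently, it is a decomposition $Q=\sum_w\pi(w)\,p_w\otimes q_w$. Its \emph{values} are
\[
G_1(W)=\av\,\beta_1(q_W)-v_1,\qquad G_2(W)=\av\,\beta_2(p_W)-v_2 .
\]
It is \emph{symmetric} if $(p_W,q_W)$ and $(q_W,p_W)$ have the same distribution. \emph{Wyner's common information} $C(A;B)$ is the minimum of $I(W;AB)$ over all splittings.
\end{Def}
The values are nonnegative, since Player 1 can answer $q_W$ with $p_W$ and Player 2 can answer $p_W$ with $q_W$. Both $W=A$ and $W=B$ are splittings, and $I(A;B)\le C(A;B)\le H_*$. We write $F_1=G_1(B)$ and $F_2=G_2(A)$ for the gains from knowing the opponent's move. By Lemma \ref{lem:impl}, no implementation gives Player $i$ more than $F_i+o(1)$. Choosing one of two splittings by an independent coin, and including the coin in $W$, averages $I(W;AB)$ and both values. We call this \emph{time sharing}.

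We will use three standard facts.
\begin{description}
\item[Compactness.] If $W_N$ is a splitting of $Q_N$ and $Q_N\to Q$, then along a subsequence $H(AB|W_N)$, $\av\beta_1(q_{W_N})$ and $\av\beta_2(p_{W_N})$ converge to the corresponding numbers for a splitting of $Q$. Indeed, the points $(p\otimes q,H(p)+H(q),\beta_1(q),\beta_2(p))$ form a compact set in finite dimension, so their convex hull is compact. Using the midpoints of the points for $(p,q)$ and $(q,p)$ gives the same statement for symmetric splittings.
\item[Soft covering] (\cite{Wyn75}, \cite[Section IV]{Cuf13}). Let $R>I(W;AB)$ and $L=\lceil2^{nR}\rceil$. Draw words $w^1,\dots,w^L$ independently from $\pi^{\otimes n}$. Then the expected $\ell_1$ distance between $\frac1L\sum_m\bigotimes_{t\le n}(p_{w^m_t}\otimes q_{w^m_t})$ and $Q^{\otimes n}$ tends to $0$.
\item[Covering] (\cite[Chapter 10]{CT06}). Let $(X,Z)$ be finite-valued and $R>I(X;Z)$. There are maps $f_n$ with at most $2^{nR}$ values such that, for a string $\bZ$ of $n$ independent copies of $Z$, the joint empirical distribution of $(f_n(\bZ),\bZ)$ tends in probability to the distribution of $(X,Z)$.
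\end{description}
Finally, the \emph{Fourier vectors} of a set of strings $\Gamma=\{a_0,\dots,a_{\ell-1}\}$ are
\[
\ket{\Gamma,j}=\ell^{-1/2}\sum_k e^{2\pi \mathrm i jk/\ell}\ket{a_k},\qquad j\in\mathbb Z_\ell .
\]
They are orthonormal, and measuring any of them gives a uniform element of $\Gamma$.

\section{Quantum game without discord}

To build a zero-discord state we need orthonormal vectors with prescribed measured distributions. The next lemma shows that a small collision probability suffices, even if the supports overlap heavily. It combines random signs with the orthogonalization that underlies the square-root measurement \cite{HJS+96}.

\begin{Lem}\label{lem:orth}
Let $p_1,\dots,p_L$ be distributions on a finite set $\Omega$ with $|\Omega|\ge L$. For $\cT\subseteq\Omega$ put
\[
\eta=\frac1L\sum_m p_m(\Omega\setminus\cT)+\frac1L\sum_{m\ne l}\sum_{a\in\cT}p_m(a)p_l(a).
\]
There are orthonormal vectors $\psi_1,\dots,\psi_L\in\mathbb C^\Omega$ whose measured distributions $p'_m$ satisfy $\frac1L\sum_m\|p'_m-p_m\|_1\le4\sqrt\eta$.
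\end{Lem}
\begin{proof}
Let $y_m=\sum_a\pm\sqrt{p_m(a)}\ket a$ with independent uniform signs. Let $x_m$ be its projection to the coordinates in $\cT$, and let $M$ be the matrix with columns $x_m$. In the Frobenius norm,
\[
\av\|M^\dagger M-\mathrm{Id}\|_F^2=\sum_m p_m(\Omega\setminus\cT)^2+\sum_{m\ne l}\sum_{a\in\cT}p_m(a)p_l(a)\le L\eta .
\]
Fix signs for which the squared norm is at most $L\eta$. As $|\Omega|\ge L$, we can write $M=V(M^\dagger M)^{1/2}$, where $V$ has orthonormal columns $\psi_m$. Since $|\sqrt\lambda-1|\le|\lambda-1|$ for $\lambda\ge0$,
\[
\sum_m\|x_m-\psi_m\|^2=\|(M^\dagger M)^{1/2}-\mathrm{Id}\|_F^2\le L\eta .
\]
Also $\sum_m\|x_m-y_m\|^2\le L\eta$, so the average of $\|\psi_m-y_m\|$ is at most $2\sqrt\eta$. By Cauchy--Schwarz, $\|p'_m-p_m\|_1\le2\|\psi_m-y_m\|$.
\end{proof}

We can now prove the main result.

\begin{Thm}\label{thm:main}
For every finite two-player game and correlated equilibrium $Q$, a pair $(g_1,g_2)$ lies in $\cR_0$ if and only if $Q$ has a splitting $W$ with
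\begin{equation}\label{eq:main}
I(W;AB)\le H_*,\qquad g_1\le G_1(W),\qquad g_2\le G_2(W).
\end{equation}
If $Q$ is symmetric, the pair is attained by symmetric zero-discord states if and only if \eqref{eq:main} holds for a symmetric splitting.
\end{Thm}
\begin{proof}
\emph{``Only if''}: Assume without loss of generality that $H_*=H(A)$. Write
\[
\rho_N=\sum_i P(i)\proj{\psi_i}\otimes\sigma_i
\]
with orthonormal $\psi_i$, and let $U$ be the random index $i$. The strings $\bA$ and $\bB$ are independent given $U$. Measuring in a basis does not decrease entropy, so $H(U)=S(\sA)\le H(\bA)$. Put
\[
W_N=(T,U,A_{<T},B_{<T}).
\]
This is a splitting of the distribution of $(A_T,B_T)$. Here $p_{W_N}$ is the distribution of $A_T$ given $(T,U,A_{<T})$, and $q_{W_N}$ is that of $B_T$ given $(T,U,B_{<T})$. By the chain rule and Lemma \ref{lem:impl},
\begin{equation}\label{eq:conv}
H(A_TB_T|W_N)=\frac{H(\bA\bB|U)}N\ge\frac{H(\bA\bB)-H(\bA)}N=H(AB)-H_*-o(1).
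\end{equation}

Given $U$, the state is a product. Hence the move of a quantum Player 1 in round $t$ is independent of $B_t$ given $(U,B_{<t})$, and her average payoff is at most $\av\beta_1(q_{W_N})$. For the same reason, the move of a quantum Player 2 is independent of $A_t$ given $(U,A_{<t})$, and her average payoff is at most $\av\beta_2(p_{W_N})$. So one variable bounds both gains. Compactness and \eqref{eq:conv} give \eqref{eq:main}.

If $\rho_N$ is symmetric, each player would do equally well holding the other part. Their payoffs are then also bounded by $\av\beta_1(p_{W_N})$ and $\av\beta_2(q_{W_N})$, respectively. Exchange $p_{W_N}$ and $q_{W_N}$ according to a fair coin, and add the coin to $W_N$. The result is a symmetric splitting of a distribution tending to $Q$, which still satisfies \eqref{eq:conv} and both payoff bounds. Apply compactness again.

\emph{``If''}: If $H_*=0$, then $W$ is independent of $(A,B)$, both values are $0$, and the diagonal state suffices. So assume $H_*>0$, which implies $|S_1|,|S_2|\ge2$. Fix a small $\delta>0$ and put
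\[
k=\lceil3\delta N\rceil,\qquad n=N-k,\qquad L=\lceil2^{n(H_*+\delta)}\rceil,\qquad \theta=2^{-n(H_*-\delta)-k}.
\]
Then $L\theta\le2^{1-\delta N}$. Draw $w^1,\dots,w^L$ as in soft covering. Let $p^m$ be the distribution on $S_1^N$ that is $\bigotimes_{t\le n}p_{w^m_t}$ on the first $n$ rounds and independently uniform on the last $k$. Define $q^m$ on $S_2^N$ in the same way.

The $p^m$ are independent. Their common mean $\bar p$ is the product of $Q_A^{\otimes n}$ and the uniform distribution on $S_1^k$. Let $\cT=\{a:\bar p(a)\le\theta\}$. Since $H(A)\ge H_*$, the law of large numbers gives $\bar p(\cT)\to1$. In particular $|S_1^N|\ge\bar p(\cT)/\theta\ge2L$ for large $N$. The quantity in Lemma \ref{lem:orth} satisfies
\begin{equation}\label{eq:eta}
\av\,\eta\le1-\bar p(\cT)+L\sum_{a\in\cT}\bar p(a)^2\le1-\bar p(\cT)+L\theta\to0 .
\end{equation}
The same holds for the $q^m$. We can therefore fix words for which both quantities $\eta$ and the soft covering error are $o(1)$, and the empirical distribution of all $Ln$ letters is within $o(1)$ of $\pi$. Let $\psi_m$ and $\phi_m$ be the vectors that Lemma \ref{lem:orth} gives for $p^m$ and $q^m$, and set
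\[
\rho_N=\frac1L\sum_m\proj{\psi_m}\otimes\proj{\phi_m}.
\]
This state has zero discord. Its measured distribution is within $o(1)$ of $\frac1L\sum_m p^m\otimes q^m$ in $\ell_1$ distance. On the first $n$ rounds it is therefore within $o(1)$ of $Q^{\otimes n}$, so $\epsilon_N\le3\delta+o(1)$.

A quantum Player 1 finds $m$ with certainty and plays a best reply to $q_{w^m_t}$ in each round $t\le n$. On average over $m$, her opponent's string is distributed within $o(1)$ of $q^m$. Her gain is thus at least $G_1(W)-O(\delta)-o(1)$, and likewise for Player 2. Letting $\delta\to0$ slowly with $N$ gives the required implementation.

If $Q$ and $W$ are symmetric, apply Lemma \ref{lem:orth} to all $2L$ distributions $p^m,q^m$ together. They have the same mean $\bar p$. The only dependent pairs are $(p^m,q^m)$, and $\sum_a p^m(a)q^m(a)\le2^{-k}$ because of the last $k$ rounds. So $\av\,\eta\le1-\bar p(\cT)+2L\theta+2^{-k}\to0$, and we may take all $2L$ vectors orthonormal. The average of $\rho_N$ and its exchanged copy is then symmetric and still has zero discord. A quantum player learns $m$ and which of the two vectors she holds, and plays best replies accordingly. Since $W$ is symmetric, the same estimates hold.
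\end{proof}

If $C(A;B)<H_*$, the first statement does not need the last $k$ rounds. Time sharing makes $I(W;AB)<H_*$ at an arbitrarily small loss, and the proof then works with $k=0$ and $L=\lceil2^{n(H_*-2\delta)}\rceil$. In that case the measured distribution approaches $Q^{\otimes N}$ in total variation.

\begin{Cor}\label{cor:one}
$\gamma_0=\max\{G_1(W): W\text{ is a splitting with }I(W;AB)\le H(A)\}$.
\end{Cor}
\begin{proof}
If $H(A)\le H(B)$, this is Theorem \ref{thm:main}. Otherwise $W=B$ shows that both sides equal $F_1$.
\end{proof}

\subsection{Nash equilibria}

For a Nash equilibrium the formula simplifies, and a second construction removes all error from the measured distribution. Let $r_1(g)$ be the minimum of $I(X;B)$ over $S_1$-valued variables $X$ with $\av\,u_1(X,B)\ge v_1+g$. Let $r_2(g)$ be the minimum of $I(Y;A)$ over $S_2$-valued $Y$ with $\av\,u_2(A,Y)\ge v_2+g$. An empty minimum is $\infty$.

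\begin{Thm}\label{thm:nash}
If $Q$ is a Nash equilibrium, then $\cR_0=\{(g_1,g_2):r_1(g_1)+r_2(g_2)\le H_*\}$, and every such pair is attained by an exact zero-discord implementation.
\end{Thm}
\begin{proof}
As $A$ and $B$ are independent, every splitting has $I(W;AB)=I(W;A)+I(W;B)$. Taking for $X$ and $Y$ the best replies given $W$, we see that \eqref{eq:main} implies $r_1(g_1)+r_2(g_2)\le H_*$.

Conversely, let $X,Y$ attain $r_1(g_1),r_2(g_2)$. If $H_*=0$, then $g_1,g_2\le0$ and the diagonal state suffices. Otherwise replace $X$ and $Y$ by constants with a small probability. By convexity of mutual information and closedness, we may thus assume $I(X;B)+I(Y;A)\le H_*-7\delta$ for some $\delta>0$. Put
\[
L_1=\lceil2^{N(H(A|Y)-3\delta)}\rceil,\qquad L_2=\lceil2^{N(H(B|X)-3\delta)}\rceil .
\]
Let $f$ be a covering map for $(Y,A)$ with at most $2^{N(I(Y;A)+\delta)}$ values. Call $a\in S_1^N$ typical if its probability under $Q_A^{\otimes N}$ lies between $2^{-N(H(A)+\delta)}$ and $2^{-N(H(A)-\delta)}$. Group the typical strings by empirical distribution and by value of $f$. Cut each group into \emph{full cells} of size $L_1$, leaving fewer than $L_1$ strings over. Every leftover or atypical string forms a cell of its own. The leftover strings have total probability at most
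\[
(N+1)^{|S_1|}\,2^{N(I(Y;A)+\delta)}\,2^{N(H(A|Y)-3\delta)}\,2^{-N(H(A)-\delta)}=(N+1)^{|S_1|}2^{-\delta N},
\]
so the full cells have probability $1-o(1)$. Their number is at most
\[
2^{N(H(A)+\delta)}/L_1\le2^{N(I(Y;A)+4\delta)}\le L_2 .
\]
Give them distinct labels in $\mathbb Z_{L_2}$. Partition $S_2^N$ in the same way, with full cells of size $L_2$ and distinct labels in $\mathbb Z_{L_1}$.

The referee draws cells $\Gamma\subseteq S_1^N$ and $\Lambda\subseteq S_2^N$ independently, with their probabilities under $Q^{\otimes N}$. If both are full, with labels $i$ and $j$, she sends $\ket{\Gamma,j}\otimes\ket{\Lambda,i}$. Otherwise she sends $\ket{\Gamma,0}\otimes\ket{\Lambda,0}$. The Fourier vectors of the cells form an orthonormal basis on each side, so there is no discord. Since $Q^{\otimes N}$ is constant on $\Gamma\times\Lambda$, the measured distribution is exactly $Q^{\otimes N}$. With probability $1-o(1)$ a quantum Player 2 reads the label of $\Gamma$, hence knows $f(\bA)$, and plays it. Her average payoff tends to $\av\,u_2(A,Y)$. The same argument applies to Player 1.
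\end{proof}

This solves the repeated version of the game studied in \cite{WZ15}. There each player has $d\ge2$ strategies, one player wins $d-1$ if the choices match and loses $1$ otherwise, and the only correlated equilibrium is uniform.

\begin{Cor}\label{cor:dice}
In this game, let the player who bets on a match be quantum. Over symmetric zero-discord implementations, the largest limiting fraction of rounds she can win is the solution $s_d\in(1/d,1)$ of
\[
h_2(s)+(1-s)\log(d-1)=\tfrac12\log d .
\]
It is attained by an exact implementation.
\end{Cor}
\begin{proof}
Consider the auxiliary game in which both players get $1$ for a match and $0$ otherwise. The uniform distribution is a Nash equilibrium of it, and a symmetric state gives both players the same matching probability $s$. By Fano's inequality, which is tight for the symmetric channel,
\begin{equation}\label{eq:fano}
r_i(s-1/d)=\log d-h_2(s)-(1-s)\log(d-1)\qquad(1/d\le s\le1).
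\end{equation}
Now apply Theorem \ref{thm:nash}. Its state is symmetric if the same cells and labels are used on both sides.
\end{proof}

The resulting gain $ds_d-1$ is about $0.78$ for $d=2$, where the one-round gain is $0$. It is about $1.52$ for $d=3$, where the one-round example of \cite{WZ15} gives $2/3$. As $d$ grows, $s_d\to1/2$, while a classical player wins a fraction $1/d$ of the rounds.

\section{Quantum game with discord}

We now compare $\cR_0$ with $\cR_\sep$. The comparison depends on whether $C(A;B)$ exceeds $I(A;B)$. We start with two bounds on what a quantum player can learn. In expressions such as $I(\sA;\bB)$, the part $\sB$ has been measured and $\sA$ has not.

\begin{Lem}\label{lem:sep}
Every separable state satisfies
\[
I(\sA;\bB)+I(\bA;\sB)\le\min\{H(\bA),H(\bB)\}+I(\bA;\bB).
\]
\end{Lem}
\begin{proof}
Realize the measurement of $\sA$ by the isometry $\ket a\mapsto\ket a\ket a$ into two registers $\bA,\mathsf E$, and then discard $\mathsf E$. By data processing on the second party,
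\[
I(\sA;\bB)-I(\bA;\bB)=I(\mathsf E;\bB|\bA)\le I(\mathsf E;\sB|\bA)=I(\sA;\sB)-I(\bA;\sB).
\]
Separable states have $S(\sA\sB)\ge\max\{S(\sA),S(\sB)\}$ \cite{NK01}. Hence $I(\sA;\sB)$ is at most $\min\{S(\sA),S(\sB)\}\le\min\{H(\bA),H(\bB)\}$.
\end{proof}

\begin{Lem}\label{lem:learn}
Let $K$ be almost surely a function of $A$ and also a function of $B$. In any implementation of $Q$, let $X_t$ be the moves of a quantum Player 1. Suppose that, along a subsequence, $(X_T,B_T)$ converges in distribution to $(X,B)$ and $I(\sA;\bB)/N\to\chi$. Then $I(X;B|K)\le\chi-H(K)$.
\end{Lem}
\begin{proof}
Write $K=f(B)$ and put $K_t=f(B_t)$. The pair $(X_t,K_t)$ is produced by a channel acting on $(\sA,B_{<t},\bK)$. Data processing and the chain rule give
\begin{align*}
N\,H(B_T|X_TK_T)&\ge\sum_t S(B_t|\sA B_{<t}\bK)=S(\bB|\sA\bK)\\
&=H(\bB|\bK)-I(\sA;\bB)+I(\sA;\bK).
\end{align*}
By Lemma \ref{lem:impl}, $H(\bB|\bK)=NH(B|K)+o(N)$ and $I(\sA;\bK)\ge I(\bA;\bK)=NH(K)+o(N)$. Divide by $N$ and take the limit.
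\end{proof}

\subsection{Case 1: $C(A;B)=I(A;B)$}

This case includes every Nash equilibrium, where both sides are $0$.

\begin{Thm}\label{thm:equal}
If $C(A;B)=I(A;B)$, then $\cR_\sep=\cR_0$.
\end{Thm}
\begin{proof}
We first recall the well-known structure of such pairs. Every splitting satisfies
\[
I(W;AB)=I(A;B)+I(W;A|B)+I(W;B|A).
\]
For a minimizer the last two terms vanish. So the conditional distribution of $W$ given $(A,B)$ is a function of $A$ and also of $B$; call it $K$. Then $I(A;B)=I(W;K)\le H(K)\le I(A;B)$. Thus $H(K)=I(A;B)$, and $A,B$ are independent given $K$.

Let a separable implementation attain $(g_1,g_2)$. Let $X_t$ and $Y_t$ be the optimal moves of Player 1 and Player 2, each in the experiment where she is quantum. Pass to a subsequence along which $(X_T,B_T)\to(X,B)$, $(Y_T,A_T)\to(Y,A)$, and both $I(\sA;\bB)/N$ and $I(\bA;\sB)/N$ converge. Lemma \ref{lem:learn} for both players, together with Lemmas \ref{lem:sep} and \ref{lem:impl}, gives
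\[
I(X;B|K)+I(Y;A|K)\le H_*+I(A;B)-2H(K)=H_*-H(K).
\]
Join $(X,B)$ and $(Y,A)$ so that they share $K$ and are independent given $K$. Then $(A,B)\sim Q$, and $W'=(K,X,Y)$ is a splitting with
\[
I(W';AB)=H(K)+I(X;B|K)+I(Y;A|K)\le H_* .
\]
Since $W'$ contains $X$ and $Y$, we have $G_i(W')\ge g_i$. By Theorem \ref{thm:main}, $(g_1,g_2)\in\cR_0$.
\end{proof}

In particular, Theorem \ref{thm:nash} also gives the optimal gains without entanglement, and Corollary \ref{cor:dice} holds unchanged for symmetric separable states.

\subsection{Case 2: $C(A;B)>I(A;B)$}

Here discord can help, and for one class of games we can say exactly how much. We say that Player 1 has a \emph{side bet} if her opponent's strategy is a pair $B=(B',Z)$, where $Z$ is independent of $(A,B')$, and $u_1$ depends only on her own strategy and on $Z$. Then $I(A;B)=I(A;B')$ and $C(A;B)=C(A;B')$. Let
\[
\Phi(R)=\max\{\av\,u_1(X,Z)-v_1: I(X;Z)\le R\}
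\]
be the value of $R$ bits of information about $Z$.

\begin{Thm}\label{thm:gap}
If Player 1 has a side bet, then
\[
\gamma_0=\Phi\big(H(A)-C(A;B)\big),\qquad \gamma_\sep=\gamma_\all=\Phi\big(H(A)-I(A;B)\big).
\]
\end{Thm}
\begin{proof}
If $W$ is a splitting for $(A,B)$, then $(W,Z)$ is one for $(A,B')$. Therefore
\[
I(W;AB)=I(W;Z)+I(WZ;AB')\ge I(W;Z)+C(A;B).
\]
Equality holds for $W=(W^*,X)$, where $W^*$ attains $C(A;B')$ and the pair $(X,Z)$ is independent of $(W^*,A,B')$. Corollary \ref{cor:one} gives the first formula.

For an arbitrary implementation, the argument of Lemma \ref{lem:learn} gives
\begin{align*}
N\,H(Z_T|X_T)&\ge S(\bZ|\sA\bB')=H(\bZ|\bB')-I(\sA;\bB)+I(\sA;\bB')\\
&\ge H(\bZ|\bB')-H(\bA)+I(\bA;\bB').
\end{align*}
We used $I(\sA;\bB)\le S(\sA)\le H(\bA)$, which holds because $\bB$ is classical. By Lemma \ref{lem:impl}, every limit $(X,Z)$ of $(X_T,Z_T)$ has $I(X;Z)\le H(A)-I(A;B)$. This bounds $\gamma_\all$.

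It remains to reach this bound with separable states. Note that $H(A)-I(A;B)=H(A|B')$. If this is $0$ there is nothing to prove, since $\Phi(0)=0$. Otherwise, as in Theorem \ref{thm:nash}, it suffices to treat $X$ with $I(X;Z)<R<H(A|B')$. Cut the rounds into blocks of length $n=\lfloor\sqrt N\rfloor$, using diagonal states for any remaining rounds. Let $f$ be a covering map for $(X,Z)$, and number its at most $2^{nR}$ values from $0$.

For each block the referee draws strings $(a,b',z)$ from $Q^{\otimes n}$. Let $\Gamma$ be the set of strings that have the same joint empirical distribution with $b'$ as $a$ has. By the usual estimate for conditional type classes, $|\Gamma|\ge2^{nR}$ with probability $1-o(1)$. Player 2 receives $\ket{b',z}$. Player 1 receives $\ket{\Gamma,j}$, where $j$ is the number of $f(z^+)$, reduced modulo $|\Gamma|$, and $z^+$ is the string $z$ of the \emph{next} block. In the last block $j=0$. The state is separable. It is exact, because given all the strings $b',z$ and sets $\Gamma$, the strings $a$ are independent and uniform in their sets.

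Player 1 leaves the register of a block untouched until that block has been played. She then knows $b'$. The sets $\Gamma$ belonging to $b'$ partition $S_1^n$, so their Fourier vectors form a basis. She measures in it, finds $f(z^+)$ with probability $1-o(1)$, and plays this string in the next block. She plays arbitrarily in the first block and in the remaining rounds. Her average payoff tends to $\av\,u_1(X,Z)$.
\end{proof}

Letting one block describe the next is an idea used by Gossner, Hern\'andez and Neyman \cite{GHN06}. Discord enters because the correct basis depends on moves that are revealed only later, as in the locking of classical correlations \cite{DHL+04}.

Every pair $(A,B')$ with $C(A;B')>I(A;B')$ gives a zero-sum game with $\gamma_0<\gamma_\sep$. Take $Z$ uniform on $d>2^{H(A)}$ values. Let the values of $A$ pay $0$, and give Player 1 extra strategies that guess $Z$ and pay $1-1/d$ if right and $-1/d$ if wrong. The distribution of $(A,(B',Z))$ is a correlated equilibrium, and by \eqref{eq:fano} the function $\Phi$ is strictly increasing on $[0,\log d]$. In this sense the hypothesis of Theorem \ref{thm:equal} cannot be weakened.

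\subsection{When discord is necessary}

We next decide when an advantage exists at all. With discord, a single round can carry a weak signal that a classical player does not see.

\begin{Lem}\label{lem:carrier}
If $H(A|B)>0$, there are separable one-round states $\tau_0,\tau_1$ with measured distribution $Q$ and diagonal second marginal, and an observable $O$ on the first part with zero diagonal, whose mean in $\tau_j$ is $(-1)^j\mu$ for some $\mu>0$.
\end{Lem}
\begin{proof}
Choose $a_0\ne a_1$ that both have positive probability together with some common $b$. Put
\[
\tau_j=\sum_b Q_B(b)\proj{\alpha_{b,j}}\otimes\proj b,\qquad \ket{\alpha_{b,j}}=\sum_a(-1)^{j[a=a_1]}\sqrt{Q(a|b)}\ket a .
\]
Take $O=\ket{a_0}\bra{a_1}+\ket{a_1}\bra{a_0}$. Then $\mu=2\sum_b\sqrt{Q(a_0,b)Q(a_1,b)}>0$.
\end{proof}

Given her part of $\tau_j^{\otimes\ell}$, Player 1 can make the two-outcome projective measurement that asks whether the sum of the $\ell$ copies of $O$ is positive. By Hoeffding's inequality it finds $j$ with error at most $e^{-c\ell}$, where $c>0$. By the gentle measurement lemma \cite{Win99}, it changes the shared state by $O(e^{-c\ell/2})$ in trace norm.

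\begin{Thm}\label{thm:nec}
For every finite two-player game and correlated equilibrium,
\[
\gamma_\all>0\iff\gamma_\sep>0\iff F_1>0\text{ and }I(A;B)<H(A).
\]
When these conditions hold, $\gamma_0=0$ if and only if $C(A;B)=H(A)$ and $G_1(W)=0$ for every splitting $W$ that attains $C(A;B)$. This does not happen if $H(B)\le H(A)$, or if $Q$ has full support.
\end{Thm}
\begin{proof}
We know that $\gamma_\all\le F_1$. If $I(A;B)=H(A)$, then $A$ is a function of $B$. Lemma \ref{lem:learn} with $K=A$ and $\chi\le H(A)$ gives $I(X;B|A)=0$. So every limit $X$ is a classical deviation, and $\gamma_\all=0$.

Now let $F_1>0$ and $H(A|B)>0$. Form a block of $1+\ell\lceil\log|S_2|\rceil$ rounds. One round uses $\ket a\otimes\ket b$ with $(a,b)\sim Q$. For each binary digit $j$ of $b$, a further $\ell$ rounds use $\tau_j^{\otimes\ell}$. The state is separable, and its measured outcomes are independent samples of $Q$. Player 1 reads the digits as above and plays a best reply to $b$ in the special round. In all other rounds she then measures and follows the advice. Her total gain in the block is at least $F_1-O(\ell e^{-c\ell/2})$, which is positive for large $\ell$. Repeating the block shows that $\gamma_\sep>0$.

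For $\gamma_0$ we use Corollary \ref{cor:one}. If $C(A;B)<H(A)$, time sharing between a minimizer and $W=B$, with a small weight on the latter, gives $\gamma_0>0$. If $C(A;B)=H(A)$, the splittings allowed in the corollary are exactly the minimizers. This proves the criterion.

If $H(B)\le H(A)$, then $W=B$ gives $\gamma_0=F_1>0$. If $Q$ has full support, let $(W,B)$ have the distribution $(Q-\epsilon\,Q_A\otimes Q_B)/(1-\epsilon)$ for a small $\epsilon>0$. Let $A=W$ with probability $1-\epsilon$, and otherwise draw $A$ afresh from $Q_A$. This is a splitting of $Q$. Since $A$ is not constant, $H(A|W)=\Omega(\epsilon\log(1/\epsilon))$, while $H(B|W)=H(B|A)-O(\epsilon)$. So $I(W;AB)=H(AB)-H(A|W)-H(B|W)<H(A)$ for small $\epsilon$, and $C(A;B)<H(A)$.
\end{proof}

The exceptional case occurs, and the gap can be nearly as large as possible for a $[-1,1]$-normalized zero-sum game of value $0$.

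\begin{Cor}
For the game \eqref{eq:pair} and its equilibrium from the introduction, $\gamma_0=0$ and $\gamma_\sep=1-2^{1-m}$. The latter is reached in one round.
\end{Cor}
\begin{proof}
The separable state in the introduction gives Player 1 her largest possible payoff. Now let $I(W;AB)\le H(A)$, that is,
\[
\av[H(p_W)+H(q_W)]\ge H(B|A)=\log(2^m-1)>1 .
\]
Two points lie in only one pair. So if $p_w$ is not a point mass, then $q_w$ is one, and $H(p_w)+H(q_w)\le1$. If $p_w$ is the point mass at $x$, the sum is at most $\log(2^m-1)$, with equality only for $q_w=Q(\cdot|x)$. Hence every $q_w$ has this last form, and $G_1(W)=0$.
\end{proof}

\subsection{Symmetric equilibria}

Finally we return to the fair setting of \cite{WZ15}, in which the state does not favor either player.

\begin{Thm}\label{thm:half}
\begin{enumerate}
\item If $Q$ is symmetric, then symmetric zero-discord states attain $(F_1/2,F_2/2)$. No implementation of any kind gives Player $i$ more than $F_i$ in the limit.
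\item For every $\delta>0$ there is a symmetric $[-1,1]$-normalized zero-sum game with a symmetric correlated equilibrium $Q$ such that a symmetric separable one-round state with measured distribution $Q$ has $g_1,g_2\ge1-\delta$, while every pair in $\cR_0$ has $g_1+g_2\le1+\delta$.
\end{enumerate}
\end{Thm}
\begin{proof}
For the first part, time share equally between $W=A$ and $W=B$. This splitting is symmetric, with $I(W;AB)=H_*$ and $G_i(W)\ge F_i/2$. Apply Theorem \ref{thm:main}.

For the second part, take $d\ge3$ and $k=\ell\lceil\log d\rceil$. The players choose $(x,e)$ and $(x',e')$ in $\mathbb Z_d\times\{0,1,2\}^k$. Player 1 gets $1$ if $x=x'+1$, gets $-1$ if $x'=x+1$, and gets $0$ otherwise. Under $Q$, the values $x,x'$ are uniform, each $(e_i,e'_i)$ is uniform on the six unequal pairs, and all of these are independent. This is a correlated equilibrium with $v_1=v_2=0$.

Apply Lemma \ref{lem:carrier} to the distribution on six pairs, and let $\bar\tau_j$ be the average of $\tau_j$ and its exchanged copy. On either part of $\bar\tau_j$ the observable $O$ has mean $(-1)^j\mu/2$. The referee draws $x,x'$ and sends $\ket x\otimes\ket{x'}$, together with $\bar\tau_j^{\otimes\ell}$ for each binary digit $j$ of $x+x'\bmod d$. This state is symmetric and separable, and its measured distribution is $Q$. For large $\ell$, a quantum player finds $x+x'$, and hence her opponent's value, with probability at least $1-\delta/2$. She gains at least $1-\delta$.

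Now let $W$ be a splitting with $I(W;AB)\le H_*$. Then $H(A|W)+H(B|W)\ge\log d+k$. Given $W=w$, the symbols $e_i$ and $e'_i$ are independent and never equal. Their supports in $\{0,1,2\}$ are thus disjoint, and their entropies sum to at most $1$. It follows that
\[
H(x|W)+H(x'|W)\ge\log d .
\]
The value $G_1(W)$ is at most the probability of guessing $x'$ from $W$. Fano's inequality therefore gives $H(x'|W)\le1+(1-G_1(W))\log d$, and likewise for $x$ and $G_2$. Hence $G_1(W)+G_2(W)\le1+2/\log d$. Choose $d$ with $2/\log d\le\delta$, and then choose $\ell$.
\end{proof}

\section{Conclusion}

In repeated two-player games, the advantage that zero-discord advice can give a quantum player is described by one inequality, $I(W;AB)\le\min\{H(A),H(B)\}$. The role of discord then depends on the equilibrium. It adds nothing for Nash equilibria, it adds at most a factor of two for symmetric correlated equilibria, and for asymmetric ones it can account for the whole advantage.

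Three questions remain open. (1) What is $\cR_\sep$ for a general game with $C(A;B)>I(A;B)$? (2) Does $\cR_0$ shrink if a correlated equilibrium that is not a Nash equilibrium must be implemented exactly? (3) What replaces Theorem \ref{thm:main} for three or more players, where one variable need not bound all the gains?

\end{document}
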